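\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof of the Power Guarantee for\\
Conditional Conformal Test Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional conformal test martingale of Shaer, Bar, Prinster and Romano
detects distribution shifts by betting against a fixed reference sample. Their
main theorem says that, at signal strength $\Delta_0>0$, the level-$\alpha$
test has power one and expected stopping time
$\mathcal{O}(\Delta_0^{-2}\ln(1/(\alpha\Delta_0))+\Delta_0^{-2})$. Their proof
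combines a regret theorem for the online Newton step with a burn-in time,
Bernstein's inequality, a variance comparison and a tail sum.

We prove the theorem, for the same algorithm, with a single potential. The
potential is nonnegative until the test stops, and in every round it falls by at
least a fixed amount on average. Its initial value therefore bounds the expected
stopping time. The proof takes about a page, invokes no regret theorem or
concentration inequality, and gives explicit constants at positive values of the
smoothing parameter.
\end{abstract}

\section{Introduction}

A monitor for distribution shift is useful only if it stays silent on ordinary
data and reacts quickly to shifted data. For monitors based on betting, the
first property follows almost directly from the construction. The second depends
on how the bets are learned, and it accounts for most of the analysis.

Formally, we hold a reference set $D_0$ of $n$ i.i.d.\ real scores from an
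unknown distribution $P$. We observe a stream $X_1,X_2,\ldots$, independent of
$D_0$, and wish to test
\[
H_0:\ X_t\overset{\text{i.i.d.}}{\sim}P,\qquad t\ge1,
\]
at a level $\alpha\in(0,1)$ that holds uniformly over time.

Conformal test martingales (CTMs) \citep{vovk} rank each new score among all
earlier ones. The conditional CTM of \citet{shaer} ranks it within $D_0$ only,
charges each bet for the error of the empirical CDF, and learns the bets by the
online Newton step (ONS). The authors prove type-I error control (their
Theorem~3.1), and power one with a bound on the expected stopping time (their
Theorem~3.3). Nearly all of their proof appendix serves the second result, which
is our subject.

\subsection*{Preview of Our Proof and Key Contributions}

We track the sum of three quantities: the log-wealth still needed for rejection,
a weighted squared distance from the current bet to a good constant bet, and a
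finite reserve that pays for learning. Each obeys an elementary one-step
inequality. When the three inequalities are added, every term on the right that
depends on the state of the algorithm cancels. What remains is the log-return of
the constant bet and a small fixed charge. Our contributions are the following.
\begin{enumerate}
\item We give a self-contained proof of Theorem~3.3 of \citet{shaer}. One
inequality yields both power one and the stopping time bound.
\item We replace their limit $k\to0$ in the smoothing parameter by an explicit
range of $k$, and we give explicit constants.
\item We show that the nonlinearity of the betting function needs no separate
treatment. One tangent line both linearizes the bet and bounds its gradient.
\end{enumerate}

\section{Background and Related Work}

\subsection{Testing by Betting}

A bettor starts with wealth $S_0=1$ and multiplies it by a nonnegative factor
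after each observation. The test rejects at
\[
\tau:=\inf\{t\ge1:S_t\ge1/\alpha\},\qquad \inf\emptyset:=\infty.
\]
Ville's inequality \citep{ville} states that $\Prob(\tau<\infty)\le\alpha$
whenever $(S_t)$ is a nonnegative supermartingale with $S_0=1$. The test has
\emph{asymptotic power one} against an alternative if $\tau<\infty$ almost
surely under it.

\subsection{Conditional Conformal Test Martingales}

We recall Algorithms~1 and~2 of \citet{shaer}. Let $\hat F_0$ be the empirical
CDF of $D_0$ and put $\hat p_t:=\hat F_0(X_t)$. Let $\epsilon:[0,1]\to[0,1]$ be
the half-width of a confidence band computed from $D_0$. It need not be
constant, and we write $\epsilon^*$ for its maximum. For a smoothing parameter
$k>0$, the bet $\eta\in[-1,1]$ returns $b_t(\eta):=1+g_t(\eta)$ in round $t$,
where
\[
g_t(\eta):=\C\Bigl(\eta\,(\hat p_t-\tfrac12)
-\sqrt{\eta^2+k^2}\,\epsilon(\hat p_t)\Bigr),
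\qquad
\C:=\frac{1}{\frac12+\sqrt{1+k^2}\,\epsilon^*}.
\]
Starting from $S_0=a_0=1$ and $\eta_1=0$, the test computes
\begin{equation}\label{eq:ons}
S_t=S_{t-1}b_t(\eta_t),\qquad
z_t=\frac{b_t'(\eta_t)}{b_t(\eta_t)},\qquad
a_t=a_{t-1}+z_t^2,\qquad
\eta_{t+1}=\Pi\Bigl(\eta_t+\frac{4z_t}{a_t}\Bigr),
\end{equation}
where $\Pi$ is the projection onto $[-\frac12,\frac12]$.

The function $b_t$ is differentiable and concave. By the definition of $\C$, for
$|\eta|\le1$,
\begin{equation}\label{eq:range}
|g_t(\eta)|\le\C\Bigl(\tfrac12|\eta|+\sqrt{\eta^2+k^2}\,\epsilon^*\Bigr)
\le\min\Bigl\{1-\tfrac{\C}{2}(1-|\eta|),\ \sqrt{\eta^2+k^2}\Bigr\}.
\end{equation}
In particular, $0\le b_t\le2$ on $[-1,1]$ and $b_t\ge\C/4>0$ on
$[-\frac12,\frac12]$.

\subsection{Additional Related Work}

The only earlier proof we know for this algorithm is that of \citet{shaer}, who
adapt \citet{dai} and \citet{chen}; see also \citet{chugg}. It starts from a
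cited regret bound for ONS and finds a time after which the growth of a constant
bet dominates the regret. It then applies Bernstein's inequality at each later
time. To reach the rate $\Delta_0^{-2}$, it repeats this with a second constant
bet, compares the variance of its log-return with the mean, and sums the tail.
\citet{liu} obtain the same order of delay, and also handle shifts at unknown
times. Their test, however, replaces ONS by restarted universal portfolios, and
their analysis rests on the regret theorem of \citet{cover}.

Several recent analyses of other tests use the identity of \citet{wald} in place
of a tail sum. \citet{shekhar} combines it with a regret bound, after showing
$\E\tau<\infty$ by Hoeffding's inequality. \citet{wang} applies it to an
auxiliary crossing time obtained from a regret bound. Closest in spirit are
\citet{agrawal} and \citet{orabona}, who use bounded stopping times for mixture
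tests. There the prior supplies a cost of learning that does not grow with time.
ONS has no prior, and our reserve term plays that role.

The ingredients of our proof are classical. The quadratic bound on the
logarithm, the expansion of the projected step, and the comparison of
$z_t^2/a_t$ with $\ln(a_t/a_{t-1})$ come from the analysis of ONS by
\citet{hazan} and \citet{cutkosky}; we rederive each in a line or two.
\citet{bansal} survey the use of potentials for such computations. Bounding a
hitting time by a nonnegative potential with negative drift goes back to
\citet{foster}. The use of $\ln(1+x)\ge x-x^2$ to evaluate a small constant bet
is standard and appears in \citet{shaer}. What we add is the
potential~\eqref{eq:V}, which merges the learning analysis and the stopping
analysis into one step.

\section{Proposed Analysis}

This section states the results, and Appendix~\ref{app:proofs} proves them. The
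whole proof of the power theorem is in
Appendices~\ref{app:step}--\ref{app:power}.

\subsection{Validity of the Test}

For completeness we begin with type-I error control. We claim no novelty here:
the argument is that of \citet{shaer} without their case distinction, much as in
\citet{liu}.

\begin{theorem}[\citealp{shaer}, Theorem~3.1]\label{thm:valid}
Let the CDF $F$ of $P$ be continuous. Suppose that, with probability at least
$1-\delta$ over $D_0$, we have $|\hat F_0(x)-F(x)|\le\epsilon(\hat F_0(x))$ for
all $x$. Then
\[
\Prob_{D_0}\bigl(\Prob_{H_0}(\tau<\infty\mid D_0)\le\alpha\bigr)\ge1-\delta.
\]
\end{theorem}

Continuity is used implicitly in the original proof, and
Appendix~\ref{app:assumptions} shows that it cannot be dropped. The results
below need neither continuity nor coverage of the band.

\subsection{Forming the Potential}

Fix a constant bet $u\in[-\frac12,\frac12]$ and a number $M>0$. Both belong to
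the analysis only. For $t\ge0$, define
\begin{equation}\label{eq:V}
V_t:=\underbrace{\ln\frac{2}{\alpha S_t}}_{A_t}
+\underbrace{\frac{a_t}{8}\,(u-\eta_{t+1})^2}_{B_t}
+\underbrace{2\ln\Bigl(1+\frac{M}{a_t}\Bigr)}_{R_t}.
\end{equation}
Here $A_t$ is the missing log-wealth, with a factor $2$ that allows for
overshoot, $B_t$ is the distance to $u$, and $R_t$ is the reserve.

\begin{lemma}\label{lem:step}
For every $k>0$, every data sequence and every $t\ge1$,
\[
V_{t-1}-V_t\ \ge\ \ln b_t(u)-\frac8M.
\]
\end{lemma}

In words, when ONS earns less than $u$ would have, it steps towards $u$, and the
fall in $B_t$ covers the shortfall up to a step cost of $2z_t^2/a_t$. The
reserve pays all but at most $8/M$ of that cost.

\subsection{Power Analysis}

Now let the stream follow
\[
H_1:\ X_t\overset{\text{i.i.d.}}{\sim}Q,\qquad t\ge1,
\]
for a fixed distribution $Q$. From here on, $\Prob$ and $\E$ refer to $H_1$
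given $D_0$, so the $\hat p_t$ are i.i.d. Put $\mu:=\E[\hat p_1-\frac12]$ and
$\bar\epsilon:=\E[\epsilon(\hat p_1)]$. The effective signal strength of
\citet{shaer} and the growth rate of a constant bet are
\[
\Delta_k:=|\mu|-\sqrt{1+k^2}\,\bar\epsilon,
\qquad
\omega(u):=\E[\ln b_1(u)].
\]
A positive signal makes a small bet in its direction profitable.

\begin{lemma}\label{lem:bet}
If $\Delta_0>0$ and $k^2\le\Delta_0^3/32$, then
$u=\operatorname{sign}(\mu)\Delta_0/4$ satisfies $\omega(u)\ge\Delta_0^2/32$.
\end{lemma}

Any profitable bet gives the potential a negative drift, which leads to the main
result.

\begin{theorem}\label{thm:power}
Consider the test~\eqref{eq:ons} under $H_1$, given $D_0$, at any level
$\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For any $k>0$, if some $u\in[-\frac12,\frac12]$ has
$\omega:=\omega(u)>0$, then
\[
\E\tau\le\frac2\omega\left(\ln\frac2\alpha+\frac1{32}
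+2\ln\Bigl(1+\frac{16}{\omega}\Bigr)\right).
\]
\item[(ii)] If $\Delta_0>0$ and $k^2\le\Delta_0^3/32$, then
\[
\E\tau\le\frac{64}{\Delta_0^2}
\left(\ln\frac1\alpha+4\ln\frac1{\Delta_0}+14\right).
\]
\end{enumerate}
In both cases the test has asymptotic power one.
\end{theorem}

\begin{remark}
Theorem~3.3 of \citet{shaer} asserts power one when $\Delta_k>0$ and $k$ is
small enough, and the bound
\[
\E\tau=\mathcal{O}\Bigl(\frac{1}{\Delta_0^2}\ln\frac{1}{\alpha\Delta_0}
+\frac{1}{\Delta_0^2}\Bigr)\qquad\text{as }k\to0.
\]
Since $\Delta_0\ge\Delta_k$, part~(ii) gives both assertions, with an absolute
constant and uniformly over small $k$. As in their result, how small $k$ must be
depends on the alternative. Appendix~\ref{app:assumptions} shows that this is
unavoidable.
\end{remark}

\section{Discussion}

We have reduced the power guarantee of the conditional CTM to a one-step
inequality. The three terms in Theorem~\ref{thm:power}(i) are the bounds on
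$A_0$, $B_0$ and $R_0$. They price the required evidence, the initial distance
to a good bet, and learning. Part~(i) uses only that the betting functions are
i.i.d., differentiable, concave, $[0,2]$-valued on $[-1,1]$ and bounded away
from zero on $[-\frac12,\frac12]$. It therefore applies to other penalties with
these properties.

Like the original theorem, ours concerns a shift present from the first round,
and the algorithm without the optional clipping of small bets. We have not
optimized the constants.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Fix $D_0$ for which the band holds. Then
$\eta_t(\hat p_t-F(X_t))\le\sqrt{\eta_t^2+k^2}\,\epsilon(\hat p_t)$, so
\[
0\le b_t(\eta_t)\le1+\C\eta_t\bigl(F(X_t)-\tfrac12\bigr).
\]
Under $H_0$, $F(X_t)$ is uniform and independent of the past, while $\eta_t$ is
determined by the past. The right side thus has conditional mean one. Hence
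$(S_t)$ is a nonnegative supermartingale, and Ville's inequality applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
The concave function $b_t$ lies below its tangent at $\eta_t$:
\[
0\le b_t(v)\le b_t(\eta_t)\bigl(1+z_t(v-\eta_t)\bigr),\qquad |v|\le1.
\]
Taking $v=\eta_t\pm\frac12$ gives $|z_t|\le2$. Put $w:=z_t(u-\eta_t)\le2$.
Taking $v=u$ gives $0<b_t(u)/b_t(\eta_t)\le1+w$. Moreover
$\ln(1+w)\le w-w^2/8$ on $(-1,2]$, because the right side minus the left
vanishes at $0$ and has derivative $\frac{w(3-w)}{4(1+w)}$. Therefore
\begin{equation}\label{eq:A}
A_t-A_{t-1}=-\ln b_t(\eta_t)\le-\ln b_t(u)+w-\frac{w^2}{8}.
\end{equation}
The projection $\Pi$ does not increase the distance to $u$, and
$a_t-a_{t-1}=z_t^2$. Expanding the square gives
\begin{equation}\label{eq:B}
B_t-B_{t-1}\le\frac{a_t}{8}\Bigl(u-\eta_t-\frac{4z_t}{a_t}\Bigr)^2
-\frac{a_{t-1}}{8}(u-\eta_t)^2
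=-w+\frac{w^2}{8}+\frac{2z_t^2}{a_t}.
\end{equation}
Finally, $\ln x\le x-1$ and $z_t^2\le4$ give
\begin{equation}\label{eq:R}
R_t-R_{t-1}=2\ln\frac{a_{t-1}}{a_t}+2\ln\frac{a_t+M}{a_{t-1}+M}
\le-\frac{2z_t^2}{a_t}+\frac8M.
\end{equation}
Adding \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:R} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bet}}

\begin{proof}
Since $|\mu|\le\frac12$, both $\Delta_0$ and $\bar\epsilon$ are at most
$\frac12$. Thus $k\le1$ and $\C\ge\frac12$. For $r:=\sqrt{u^2+k^2}$, the
assumption on $k$ gives
\[
r^2\le\frac{5\Delta_0^2}{64}<\frac14,
\qquad
r-|u|\le\frac{k^2}{2|u|}\le\frac{\Delta_0^2}{16}.
\]
By~\eqref{eq:range}, $|g_1(u)|\le r$. Using $\ln(1+x)\ge x-x^2$ for
$|x|\le\frac12$, we obtain
\[
\omega(u)\ge\E[g_1(u)]-r^2
=\C\bigl(|u|\Delta_0-(r-|u|)\bar\epsilon\bigr)-r^2
\ge\frac12\Bigl(\frac{\Delta_0^2}{4}-\frac{\Delta_0^2}{32}\Bigr)
-\frac{5\Delta_0^2}{64}
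=\frac{\Delta_0^2}{32}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
\textbf{Expected stopping time.} Take $M=16/\omega$. For $1\le t\le\tau$ we have
$S_t\le2S_{t-1}<2/\alpha$, so $V_t\ge0$. For any $N\ge1$, summing
Lemma~\ref{lem:step} up to $\min(\tau,N)$ therefore gives
\[
\sum_{t=1}^N\mathbf 1\{\tau\ge t\}\Bigl(\ln b_t(u)-\frac\omega2\Bigr)\le V_0.
\]
The event $\{\tau\ge t\}$ depends only on $\hat p_1,\ldots,\hat p_{t-1}$. It is
thus independent of $\ln b_t(u)$, which is bounded and has mean $\omega$. Taking
expectations and letting $N\to\infty$,
\[
\frac\omega2\,\E\tau=\frac\omega2\sum_{t\ge1}\Prob(\tau\ge t)\le V_0
=\ln\frac2\alpha+\frac{u^2}{8}+2\ln\Bigl(1+\frac{16}\omega\Bigr).
\]
As $u^2\le\frac14$, this proves~(i). For~(ii), Lemma~\ref{lem:bet} provides a
bet with $\omega\ge\Delta_0^2/32$. Then $1+16/\omega\le513/\Delta_0^2$, and it
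remains to note that $\ln2+\frac1{32}+2\ln513<14$.

\textbf{Asymptotic power one.} Since $\E\tau$ is finite, $\tau$ is finite almost
surely.
\end{proof}

\section{The Role of the Assumptions}\label{app:assumptions}

The following observations are not used in the proofs.

\paragraph{The threshold on $k$ must depend on the alternative.}
For $|\eta|\le\frac12$ we have $\sqrt{\eta^2+k^2}\ge|\eta|\sqrt{1+4k^2}$, so
$\E[g_1(\eta)]\le\C|\eta|\Delta_{2k}$. If $\Delta_{2k}\le0<\Delta_k$, the wealth
is a supermartingale under $H_1$, and the power is at most $\alpha$. For a
constant band $\epsilon\in(0,\frac12)$, such a $Q$ exists for every small $k$,
since splitting its mass below and above $D_0$ produces any
$\mu\in[-\frac12,\frac12]$.

\paragraph{The original threshold is also covered.}
In proving their Lemma~3.2, \citet{shaer} choose a threshold on $k$ so that, for
some bet $u$, the payoff $g_1(u)$ has absolute value at most $\frac12$, mean
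$m>0$, and variance at most $m/8$. (Their variance formula treats the band as
constant.) These conditions give $\omega(u)\ge m-m^2-m/8>0$, so
Theorem~\ref{thm:power}(i) applies whenever they hold.

\paragraph{Validity can fail when $P$ has atoms.}
Let $P$ be a point mass and let $\epsilon<\frac12$ be constant. Then
$\hat F_0=F$, so the band holds. Yet under $H_0$ every $\hat p_t$ equals $1$,
and $\Delta_0=\frac12-\epsilon>0$. Theorem~\ref{thm:power} does not require
$Q\ne P$, so for small $k$ the test rejects this true null with probability one.

\end{document}
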